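# Cyclicity Meets Rationality: Gate Thresholds for Realizing Reward-Cyclic Preferences by Transitive Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Cyclic preferences are commonly attributed to disagreement among raters who are individually transitive. The Hybrid Reward-Cyclic (HRC) model of Huang et al. (2026) adds a gated cyclic term to a scalar reward, but nothing guarantees that a population of such raters could produce its probabilities. We ask when one can. We prove that every HRC model with gate at most $1/5$ is reproduced exactly by a population, for any number of responses, any embedding dimension and arbitrary rewards. No such guarantee holds above $\gamma^*=2\ln 2/\sqrt3\approx0.8004$. For the cyclic head alone, $\gamma^*$ is sharp in two senses. With one plane, it is the threshold for exact reproduction. With any number of planes, it is the threshold for a population to support every verdict at least as strongly as the model does. Finally, we show that the schedule of Dynamic Self-Play Preference Optimization (DSPPO) can turn the preferences of a population into preferences that no population holds, even when it only weakens the cyclic component.

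## 1. Introduction

Reinforcement Learning from Human Feedback (RLHF) replaces a population of raters by a model of their pairwise choices. For the Bradley-Terry (BT) model this replacement is always coherent, because every BT model is the aggregate of a distribution over rankings (Block & Marschak, 1960). However, BT cannot express the majority cycles that arise when raters disagree.

The General Preference Model (GPM) of Zhang et al. (2025) expresses cycles through a skew-symmetric form on embeddings. Huang et al. (2026) add a reward head to obtain HRC. Its embeddings have unit norm, and a learned gate sets the strength of the cyclic term. Their DSPPO algorithm then varies the weights of the two heads during training.

This expressiveness can exceed what disagreement explains. Transitive raters can support each edge of a three-cycle with probability $2/3$, but no more, and larger response sets impose many further constraints. We therefore ask: **how far can the gate be opened before HRC stops describing any population of transitive raters?** One might expect the safe range to shrink to zero as responses and dimensions are added, or as large rewards push probabilities toward zero and one. It does not.

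We make three contributions:

- **A universal gate.** The critical gate for the full HRC model lies between $1/5$ and $\gamma^*$. The proof combines a Grothendieck-type inequality for rankings with a representation of BT that leaves room for ties.
- **Exact thresholds.** For the cyclic head, $\gamma^*$ is the exact threshold for reproduction in one plane, and for a one-sided version of reproduction in every dimension.
- **An analysis of DSPPO.** For small gates, all oracles of the default schedule describe populations. For large gates this can fail, even if the target model describes one.

## 2. Related Work

### 2.1. Preference Modeling in RLHF

Work on skew-symmetric preference models has mainly studied expressiveness and inference. Rajkumar et al. (2021) ask which tournaments are sign patterns of low-rank matrices, and Liu et al. (2026) compute the maximum-likelihood ranking under rank-two logits. Dong et al. (2026) study when pooled preferences can be rationalized by a single scalar reward. We allow arbitrarily many raters and ask for the model's probabilities. We know of no earlier result on this question for GPM or HRC.

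### 2.2. Aggregates of Rankings

The pairwise probabilities of populations form the linear ordering polytope. Triangle inequalities describe it for at most five alternatives, but not for more (see Fishburn, 1992). McGarvey (1953) showed that every tournament is a majority relation. Alon (2002) showed that margins of order $n^{-1/2}$ are always attainable, and that this order is optimal.

The closest technical work is that of Charikar et al. (2007), who compare the advantage of the best ranking with the cut norm (see also Khot & Naor, 2012). Together with Grothendieck's inequality, their comparison already gives our Theorem 4.1 with some absolute constant. This describes a neighborhood of the center of the polytope. It gives no sharp threshold, and it does not handle large rewards, which move BT arbitrarily close to a vertex.

We borrow Gaussian phase rounding from Haagerup (1987), and the idea of preprocessing vectors to cancel a nonlinearity from Krivine (1979). We also use Grothendieck's $\sinh(\pi/2)$ argument (see Friedland & Lim, 2020) and the repeated bisection of a ranking (de la Vega, 1983).

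## 3. Preliminaries

Fix a prompt with responses $1,\dots,n$. **All products, powers and functions of $n\times n$ matrices are entrywise.**

### 3.1. Preference Models

HRC sets $\mathbb P(i\succ j)=\sigma(s_{ij})$, where $\sigma$ is the logistic function and $s_{ij}=r_i-r_j+\mathbf v_i^\top\mathbf{DRD}\,\mathbf v_j$. The embeddings $\mathbf v_i\in\mathbb R^{2d}$ are unit vectors. The matrix $\mathbf R$ rotates each of $d$ coordinate planes by a right angle, and $\mathbf D$ rescales each plane. We absorb the head weights and temperature into $r$ and $\mathbf D$, and call $\gamma=\|\mathbf D\|_{\rm op}^2$ the **gate**.

Identifying $\mathbb R^{2d}$ with $\mathbb C^d$ gives
$$s_{ij}=r_i-r_j+\gamma\operatorname{Im}\langle u_i,u_j\rangle,\qquad \|u_i\|\le1 .$$
For $d=1$ the cyclic term is $\gamma\sin(\theta_i-\theta_j)$. Equal rewards give GPM. The **margin matrix** of the model is $F=2\sigma(s)-1=\tanh(s/2)$.

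### 3.2. Populations of Transitive Raters

A rater with utilities $U\in\mathbb R^n$ has margins $O_{ij}=\operatorname{sign}(U_i-U_j)$. Let $\mathcal L$ be the convex hull of these matrices. Ties can be broken at random, so strict rankings give the same hull. Let $\|\cdot\|_{\mathcal L}$ be the norm on skew-symmetric matrices with unit ball $\mathcal L$. Every $G\in\mathcal L$ satisfies the triangle inequalities
$$G_{ij}+G_{jk}+G_{ki}\le1. \tag{1}$$

> **Definition 3.1.** A model is **realizable** if $F\in\mathcal L$. It is **backed** if some $G\in\mathcal L$ satisfies $\operatorname{sign}G_{ij}=\operatorname{sign}F_{ij}$ and $|G_{ij}|\ge|F_{ij}|$ for all $i,j$.

Every realizable model is backed.

## 4. Realizability of the Hybrid Reward-Cyclic Model

### 4.1. A Universal Gate via Rounding and Tie-Breaking

We first treat the two heads separately. For the cyclic head we prove a dimension-free rounding bound.

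> **Theorem 4.1.** If $\|u_i\|\le1$ and $Y_{ij}=\operatorname{Im}\langle u_i,u_j\rangle$, then $\|Y\|_{\mathcal L}\le4$.

The cube roots of unity and (1) show that the best constant is at least $3\sqrt3/2$.

For the reward head, we construct a BT population that ties each pair with probability exactly $2p(1-p)$, where $p$ is the pair's BT probability. Any other population can then break the ties.

> **Theorem 4.2.** Let $a_{ij}=\tanh((r_i-r_j)/2)$. For every $M\in\mathcal L$, the matrix $a+\frac12(1-a^2)M$ belongs to $\mathcal L$.

The factor $1-a^2$ is proportional to the derivative of the sigmoid. Ties therefore become rare at the same rate at which the cyclic head loses influence on the probabilities. This gives our main result.

> **Theorem 4.3.** Every HRC model with $\gamma\le1/5$ is realizable, whatever $n$, $d$ and the rewards are. With equal rewards, $\gamma\le2\arctan(1/4)\approx0.49$ suffices. For every $d$ and every $\gamma>\gamma^*=2\ln2/\sqrt3$, some model with three responses and equal rewards is not even backed.

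The proofs are in Appendices B.1–B.3.

The theorem also covers unstructured perturbations of BT. Let $C$ be skew-symmetric with rows $C_i$ of Euclidean norm at most $1/5$. Taking $u_i=(e_i+5\mathrm iC_i)/\sqrt2$ shows that $\sigma(r_i-r_j+C_{ij})$ is realizable for all $r$. Thus Alon's $n^{-1/2}$ scale is available, in logit space, around every BT model.

### 4.2. Exact Thresholds for the Cyclic Head

The upper bound $\gamma^*$ comes from a single triangle. With one plane and equal rewards, no larger configuration lowers it. The conclusion is stable under a reward head clipped to $[-\delta,\delta]$.

> **Theorem 4.4.** If $d=1$, $|r_i|\le\delta$ and $\gamma\le\gamma^*-5\delta$, the model is realizable. In particular, all one-plane models with equal rewards and gate $\gamma$ are realizable if and only if $\gamma\le\gamma^*$.

The same constant governs backing in every dimension.

> **Theorem 4.5.** For each $d\ge1$, all models with $d$ planes, equal rewards and gate $\gamma$ are backed if and only if $\gamma\le\gamma^*$.

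Appendices B.4 and B.5 construct the populations explicitly.

### 4.3. The Relationship between the Gate and the Scores

Huang et al. assume isotropic embeddings. In high dimension these give tiny scores, so one might hope that much larger gates are safe. The critical gate nevertheless stays bounded.

> **Theorem 4.6.** Fix $\gamma\ge17$ and take equal rewards. Let $n\in[d^3,2d^3]$ be a power of two, and let the $u_i$ be independent and uniform on the unit sphere of $\mathbb C^d$. With probability tending to one as $d\to\infty$, all scores are $O(\sqrt{\log d/d})$, yet the model is not backed.

Here every triangle inequality holds with room to spare. The proof is in Appendix B.6.

## 5. Realizability under Dynamic Self-Play Preference Optimization

Write $s_T$ and $s_C$ for the reward and cyclic terms. At iteration $t$, DSPPO uses the oracle with scores
$$s_t=(1+\lambda/\sqrt t)\,s_T+\kappa_t\,s_C,\qquad \kappa_t=1-\lambda/\sqrt t .$$
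The default is $\lambda=1$. It is natural to guess that weakening the cyclic term makes preferences easier to explain by transitive raters. This guess is false.

> **Theorem 5.1.**
> - **Small gates.** If $\gamma\le1/5$ and $0\le\lambda\le2$, every DSPPO oracle is realizable.
> - **General gates.** For each odd $m\ge3$ there is a realizable HRC model on $n=m^3$ responses, with zero rewards and unit-norm, zero-mean embeddings, such that the following holds. For every fixed $\kappa\notin\{-1,0,1\}$, as $m\to\infty$,
> $$\|\tanh(\kappa s_C/2)\|_{\mathcal L}=\Omega(\log^2n).$$

The proof is in Appendix B.7. For $\lambda=1$ and any horizon $T$, taking $m$ large gives a realizable target whose oracles at $t=2,\dots,T$ are all unrealizable. Their margins are at most $1/3$ in absolute value, so no triangle inequality detects the failure.

## 6. Conclusion

A bound on one number, the gate, certifies that HRC describes a population of transitive raters. A bound on the scores cannot do this, and realizability of the target does not imply realizability of the DSPPO oracles.

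We have not found the exact critical gate for the full model. It lies in $[1/5,\gamma^*]$, and Theorems 4.4 and 4.5 make $\gamma^*$ the natural candidate. Our results are theoretical, and we have not measured the gates of trained models.

## Appendix A. Illustration of the Question

Three raters with rankings $ABC$, $BCA$ and $CAB$ support each of $A\succ B$, $B\succ C$ and $C\succ A$ with probability $2/3$. No population does better on all three, since each rater must reject one of them.

Now place three equally rewarded responses at mutual angles $2\pi/3$ in one plane. HRC supports each edge of the cycle with probability $\sigma(\sqrt3\gamma/2)$. Since $\sigma(\ln2)=2/3$, this model is not backed when $\gamma>\gamma^*$. This proves the negative statements in Theorems 4.3–4.5.

## Appendix B. The Proofs of Theorems

Let $\mathcal Z$ be the set of Hermitian positive semidefinite matrices with diagonal at most one. It is compact and convex, and contains the all-ones matrix. It is closed under conjugation and, by the Schur product theorem, under products. Put
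$$\mathcal I=\{\operatorname{Im}Z:Z\in\mathcal Z\},\qquad \mathcal K=\operatorname{conv}\{\pm\operatorname{Re}Z:Z\in\mathcal Z\}.$$
Both sets are compact, convex and symmetric about zero. The matrices $Y$ in Theorem 4.1 are exactly the elements of $\mathcal I$. We have
$$\mathcal K\mathcal K\subset\mathcal K,\qquad \mathcal K\mathcal I\subset\mathcal I,\qquad \mathcal I\mathcal I\subset\mathcal K, \tag{2}$$
where the last inclusion follows from $2\operatorname{Im}Z\operatorname{Im}W=\operatorname{Re}(Z\bar W)-\operatorname{Re}(ZW)$.

A product of an odd number of elements of $\mathcal I$ therefore lies in $\mathcal I$. The Taylor coefficients of $\tan$ are the absolute values of those of $\tanh$. Hence, for $Y,Y'\in\mathcal I$ and $t,t'\ge0$ with $t+t'<\pi/2$,
$$\tanh(tY+t'Y')-\tanh(t'Y')\in\big(\tan(t+t')-\tan t'\big)\,\mathcal I. \tag{3}$$

### B.1. Proof of Theorem 4.1

**Step 1: Circular raters.** Given angles $\theta_i$, add a common uniform angle, reduce to $[0,2\pi)$, and use the resulting positions as utilities. The expected margins are $\operatorname{saw}(\theta_i-\theta_j)$. Here $\operatorname{saw}$ is $2\pi$-periodic, vanishes at zero, and equals $1-\theta/\pi$ on $(0,2\pi)$.

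**Step 2: Gaussian phases.** For $x<1$ define
$$\varphi(x)=\frac1\pi\int_0^{\pi/2}\frac{dt}{1-x\sin t}.$$
We claim that
$$X+\mathrm iY\in\mathcal Z\quad\Longrightarrow\quad Y\varphi(X)\in\mathcal L, \tag{4}$$
where entries with $Y_{ij}=0$ are read as zero.

Raise the diagonal to one, and let $\xi$ be a circularly symmetric complex Gaussian vector with this covariance. Use the circular rater with angles $\arg\xi_i$. Fix a pair and write $\mathbb E\,\xi_i\bar\xi_j=x+\mathrm iy$. If $x=\pm1$, then $\xi_i=\pm\xi_j$, and both $y$ and the margin vanish.

Otherwise, $\pi\operatorname{saw}(\arg(\xi_i/\xi_j))$ is almost surely the signed angle from $\xi_i$ to $-\xi_j$. It equals
$$\int_0^{\pi/2}\operatorname{Im}\frac{\zeta'(t)}{\zeta(t)}\,dt,\qquad \zeta(t)=\xi_i\cos t-\xi_j\sin t .$$
Direct computation gives $\mathbb E|\zeta|^2=1-x\sin2t$ and $\operatorname{Im}\mathbb E\,\zeta'\bar\zeta=y$. Write $\zeta'$ as a multiple of $\zeta$ plus an independent centered Gaussian. Since $\mathbb E|\zeta|^{-1}$ is bounded uniformly in $t$, Fubini's theorem applies, and $\mathbb E\operatorname{Im}(\zeta'/\zeta)=y/(1-x\sin2t)$. Integrating proves (4).

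The case $x+\mathrm iy=e^{\mathrm i\theta}$ also gives
$$\sin\theta\,\varphi(\cos\theta)=1-\theta/\pi,\qquad 0<\theta<2\pi. \tag{5}$$

**Step 3: Cancelling $\varphi$.** Kaluza's theorem (1928) states that if a power series has constant term one and positive log-convex coefficients, then its reciprocal has nonpositive coefficients after the constant term. The coefficients of $2\varphi$ are $\frac2\pi\int_0^{\pi/2}\sin^jt\,dt$, which are log-convex by Cauchy–Schwarz. Thus
$$1/(2\varphi)=1-\psi,$$
where $\psi$ has nonnegative coefficients. The identity $2\varphi=1+2\varphi\psi$ bounds them by those of $2\varphi$, so the series converges on $(-1,1)$. They sum to at most one because $\psi<1$ on $[0,1)$.

Let $Z=X+\mathrm iY\in\mathcal Z$. The map $W\mapsto\frac12X(1+\psi(W))$ is a continuous self-map of the real matrices in $\mathcal Z$. By Brouwer's theorem it has a fixed point $W$. Then
$$Z'=\tfrac12\big(Z+\bar Z\psi(W)\big)\in\mathcal Z$$
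has real part $W$ and imaginary part $\frac12Y(1-\psi(W))$. Wherever $Y_{ij}\ne0$ we have $|W_{ij}|\le|X_{ij}|<1$. Applying (4) to $Z'$ gives $Y/4\in\mathcal L$. ∎

### B.2. Proof of Theorem 4.2

Let the $\Gamma_i$ be independent with density $te^{-t}$ on $(0,\infty)$, and place response $i$ at $V_i=r_i-\log\Gamma_i$. Cut the line into cells by an independent Poisson process of rate one. The rater prefers higher cells. Within each cell, it follows an independent rater drawn from a population with margins $M$.

Fix $i\neq j$ and put $p=\sigma(r_i-r_j)$. The variable $B=\Gamma_i/(\Gamma_i+\Gamma_j)$ has density $6b(1-b)$ on $(0,1)$, and
$$e^{V_j-V_i}=\frac{(1-p)B}{p(1-B)}.$$
Thus $V_i>V_j$ exactly when $B<p$. In that case a cut separates them with probability $1-e^{V_j-V_i}$. So $i$ lies in a strictly higher cell with probability
$$\int_0^p\frac{p-b}{p(1-b)}\,6b(1-b)\,db=p^2 .$$
Likewise, $j$ lies in a higher cell with probability $(1-p)^2$. They share a cell with probability $2p(1-p)=\frac12(1-a_{ij}^2)$. Since $p^2-(1-p)^2=a_{ij}$, the margins are as claimed. ∎

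### B.3. Proof of Theorem 4.3

**Step 1: Multiplying a population by a kernel.** We show that
$$\|KG\|_{\mathcal L}\le7\qquad\text{for }K\in\mathcal K,\ G\in\mathcal L. \tag{6}$$
By convexity, take $G$ to be a single ranking and $K$ a real element of $\mathcal Z$. We may assume that $K$ has unit diagonal, since $G$ has zero diagonal.

Let $S_{ij}=\varepsilon_i\varepsilon_j$ with $\varepsilon\in\{\pm1\}^n$. Rank each sign class according to $G$, and toss a coin to decide which class comes first. This shows that $\frac12(1+S)G\in\mathcal L$, so $\|SG\|_{\mathcal L}\le3$.

The signs of a real Gaussian vector with covariance $K$ have correlation matrix $Q=\frac2\pi\arcsin K$. Hence $Q$ and all its powers are averages of such matrices $S$. Expanding $K=\sin(\pi Q/2)$ gives $\|KG\|_{\mathcal L}\le3\sinh(\pi/2)<7$.

**Step 2: Choosing the tie-breaker.** Let $Y$ and $a$ be as in Theorems 4.1 and 4.2. Put $b=\tanh(\gamma Y/2)$ and $\beta=\tan(\gamma/2)$. By (3), $b\in\beta\mathcal I$. Theorem 4.1 gives $\|b\|_{\mathcal L}\le4\beta$, which settles the case of equal rewards.

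In general, the addition formula for $\tanh$ gives
$$F=\frac{a+b}{1+ab}=a+\tfrac12(1-a^2)M,$$
where
$$M=\frac{2b}{1+ab}=2bK-2ab^2K,\qquad K=\sum_{j\ge0}(a^2b^2)^j .$$
By Theorem 4.2, it suffices to prove $M\in\mathcal L$.

**Step 3: Bounding its norm.** Put $w_i=e^{r_i}$. The unit vectors $\sqrt{2w_i}\,e^{-w_it}$ in $L^2(0,\infty)$ have Gram matrix $2\sqrt{w_iw_j}/(w_i+w_j)$, whose square is $1-a^2$. Hence $a^2\in2\mathcal K$.

For $\gamma\le1/5$ we have $\beta<0.101$. By (2), $b^2\in\beta^2\mathcal K$ and $K\in(1-2\beta^2)^{-1}\mathcal K$. Also $a\in\mathcal L$, by Theorem 4.2 with $M=0$. Applying Theorem 4.1 to $bK$ and (6) to $(b^2K)a$ gives
$$\|M\|_{\mathcal L}\le\frac{8\beta+14\beta^2}{1-2\beta^2}<\frac{0.951}{0.979}<1 .$$
Appendix A proves the last assertion of the theorem. ∎

### B.4. Proof of Theorem 4.4

For an odd $2\pi$-periodic function $f$, let $\|f\|$ be the supremum of $\|(f(\theta_i-\theta_j))_{ij}\|_{\mathcal L}$ over all finite lists of angles. We show that if $f$ is $C^2$ and concave on $[0,\pi]$, then
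$$\|f\|=3f(2\pi/3). \tag{7}$$
The lower bound follows from (1).

For $0<c<\pi$, set $g_c(\theta)=\min(\theta,c)-c\theta/\pi$ on $[0,\pi]$, and extend it to an odd periodic function. Since $f(0)=f(\pi)=0$,
$$f=\int_0^\pi(-f''(c))\,g_c\,dc .$$
The weights are nonnegative. It therefore suffices to show that $\|g_c\|$ is at most $3g_c(2\pi/3)=\min\{c,\,2(\pi-c)\}$.

**Step 1: $\|g_c\|\le c$.** Put $m=\lfloor2\pi/c\rfloor$, so that $mc\ge\pi$. Start with a circular rater. With probability $\pi/(mc)$, reverse its order within each position interval $[jc,(j+1)c)$, for $0\le j<m$.

A pair with angle difference $\theta\in(0,\pi]$ shares an interval with probability $m(c-\theta)_+/(2\pi)$. On that event, reversal changes its comparison from $+1$ to $-1$. Its expected margin is therefore
$$1-\theta/\pi-(1-\theta/c)_+=g_c(\theta)/c .$$

**Step 2: $\|g_{\pi-\epsilon}\|\le2\epsilon$ for $0<\epsilon<\pi/3$.** We have
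$$g_{\pi-\epsilon}(\theta)=g_\epsilon(\theta)-\tfrac12g_{2\epsilon}(2\theta).$$
Indeed, both sides are piecewise linear and vanish at $0$ and $\pi$. On the right, the slope changes at $\epsilon$ cancel, leaving only a change of $-1$ at $\pi-\epsilon$. Doubling all angles cannot increase the norm, so Step 1 gives the bound $2\epsilon$. This proves (7).

**Step 3: Applying (7).** The function $\tanh(\frac\gamma2\sin\theta)$ is concave on $[0,\pi]$, so its norm is $3\tanh(\sqrt3\gamma/4)$. This is concave in $\gamma$, with value $1$ and slope $2/\sqrt3$ at $\gamma^*$. The case $\delta=0$ follows.

For $\delta>0$, the scalars $(1+\mathrm ir_i/\delta)/\sqrt2$ show that $((r_i-r_j)/2)_{ij}\in\delta\mathcal I$. Moreover, $\gamma/2+\delta\le\gamma^*/2$. By (3) and Theorem 4.1,
$$\|F\|_{\mathcal L}\le1-\tfrac2{\sqrt3}(\gamma^*-\gamma)+4\delta\sec^2(\gamma^*/2)\le1-5.7\delta+4.8\delta\le1 .\qquad∎$$

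### B.5. Proof of Theorem 4.5

By Appendix A and monotonicity in $\gamma$, it suffices to back the model at $\gamma=\gamma^*$. Put
$$k=\gamma^*/2=0.400188\ldots,\qquad w=\tfrac13\big(1-4\pi k/9\big)=0.147077\ldots$$

**The population.** Let $Z$ be the Gram matrix of the $u_i$. Apply (4) to $Z$ with probability $1-w$, and to $\bar Z^2$ with probability $w$. A pair with $Z_{ij}=x+\mathrm iy$ has margin zero if $y=0$. Otherwise its margin is $yH(x,y^2)$, where
$$H(x,p)=(1-w)\varphi(x)-2wx\,\varphi(x^2-p).$$
We must prove, for $|x|<1$ and $0<p\le1-x^2$, that
$$H(x,p)\ge h(p):=\frac{\tanh(k\sqrt p)}{\sqrt p}. \tag{8}$$

**Derivative bounds.** The partial fraction expansion of $\tanh$ gives
$$h(p)=\sum_{j\ge1}\frac{2k}{k^2p+(j-\frac12)^2\pi^2}.$$
Hence $h(0)=k$, $\ 0<-h'\le k^3/3<0.022$ and $0<h''\le4k^5/15<0.003$.

All derivatives of $\varphi$ are positive. Differentiating (5) gives $(1-x^2)\varphi'=x\varphi+1/\pi$, and then $(1-x^2)\varphi''=3x\varphi'+\varphi$. The first three Taylor coefficients of $\varphi$ at $-1/2$ are therefore
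$$\varphi_0=\tfrac{2}{3\sqrt3}=0.384900\ldots,\qquad \varphi_1=\tfrac4{3\pi}-\tfrac23\varphi_0=0.167813\ldots,\qquad \varphi_2=\tfrac23\varphi_0-\varphi_1=0.088787\ldots$$

**The boundary $p=1-x^2$.** Write $x+\mathrm iy=e^{\mathrm i\theta}$ with $0<\theta<\pi$. By (5), the margin is
$$(1-w)(1-\theta/\pi)-w(1-2\theta/\pi).$$
This line has value $1/3$ at $2\pi/3$ and slope $-4k/9$. It is thus the tangent at $2\pi/3$ to the concave function $\tanh(k\sin\theta)$. So (8) holds on the boundary.

**Case 1: $x\le-1/2$.** Here $x^2-p\ge2x^2-1\ge-1/2$, so $\partial_pH\le-w\varphi_1<-0.024$. Thus $H-h$ decreases in $p$, and (8) follows from the boundary case.

**Case 2: $x\ge0$.** We have $\varphi(x^2-p)\le\varphi(x)$ and $\varphi(x)\ge\frac12+\frac x\pi$. Therefore
$$H\ge(0.85-0.3x)(0.5+0.3x)\ge0.425>k\ge h(p).$$

**Case 3: $x=\epsilon-1/2$ with $0\le\epsilon\le1/2$.** Bound $\varphi(x)$ below by its quadratic Taylor polynomial at $-1/2$, and $\varphi(x^2-p)$ by the linear one. This gives
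$$H\ge H_0:=\varphi_0+A\epsilon+E\epsilon^2+B(1-2\epsilon)\big(\tfrac34-\epsilon+\epsilon^2-p\big),$$
where
$$A=(1-w)\varphi_1-2w\varphi_0=0.02991\ldots,\quad B=w\varphi_1=0.02468\ldots,\quad E=(1-w)\varphi_2=0.07572\ldots$$
The function $H_0-h$ is concave in $p$, so we need only check the two endpoints.

At $p=0$, using $2\epsilon^3\le\epsilon^2$,
$$H_0-h\ge\big(\varphi_0+\tfrac34B-k\big)+\big(A-\tfrac52B\big)\epsilon+(E+2B)\epsilon^2\ge0.003-0.032\epsilon+0.12\epsilon^2 .$$
The last quadratic has negative discriminant, so it is positive.

At $p=1-x^2=\frac34+\epsilon-\epsilon^2$, we have
$$H_0\ge\varphi_0+(A-2B)\epsilon+(E+4B)\epsilon^2 .$$
Substituting the definitions gives the exact identities $h(3/4)=\varphi_0$ and
$$h'(3/4)=\tfrac{16}{27}k-\tfrac23\varphi_0=A-2B .$$
Taylor's theorem and the derivative bounds then give $h(p)\le\varphi_0+(A-2B)\epsilon+0.024\epsilon^2$. Since $E+4B>0.17$, (8) follows. ∎

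### B.6. Proof of Theorem 4.6

Let $Y_{ij}=\operatorname{Im}\langle u_i,u_j\rangle$. The following hold with probability tending to one.

1. $\max|Y_{ij}|=O(\sqrt{\log d/d})$, by spherical concentration and a union bound.
2. $\sum_{i,j}Y_{ij}^2=(1+o(1))n^2/(2d)$, by Chebyshev's inequality, since the terms with $i<j$ are pairwise independent.
3. $\sum_i|\langle u_i,e\rangle|^4\le3n/d^2$ for every unit vector $e$.

For the third item we use the matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most one, whose expectation has norm $\mu$. Its norm exceeds $3\mu/2$ with probability at most $Ne^{-\mu/10}$. Apply this to the projections onto $u_i\otimes u_i$, for which $N=d^2$ and $\mu=2n/(d(d+1))\ge d$.

By item 3 and Hölder's inequality, every set $S$ of responses satisfies
$$\Big\|\sum_{i\in S}u_i\Big\|^2\le|S|^{3/2}\,\frac{\sqrt{3n}}{d}.$$
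Bisect a strict ranking $O$ repeatedly. Level $l$ has $2^{l-1}$ pairs of sibling blocks of size $n2^{-l}$, and each pair of responses is separated exactly once. Hence
$$\sum_{i,j}O_{ij}Y_{ij}\le\sum_{l\ge1}2^l(n2^{-l})^{3/2}\frac{\sqrt{3n}}d<4.19\,\frac{n^2}d .$$
The same bound holds for every $G\in\mathcal L$. But by items 1 and 2, a backing population would satisfy
$$\sum_{i,j}G_{ij}Y_{ij}\ge\sum_{i,j}F_{ij}Y_{ij}=\Big(\frac\gamma4+o(1)\Big)\frac{n^2}d .$$
This is a contradiction, since $\gamma/4\ge4.25$. ∎

### B.7. Proof of Theorem 5.1

The oracle at time $t$ is an HRC model with gate $|\kappa_t|\gamma$, after conjugating the embeddings if $\kappa_t<0$. The first assertion therefore follows from Theorem 4.3.

**Step 1: The model.** On $\mathbb Z_m$ put $q(j)=\operatorname{sign}\sin(2\pi j/m)$. The identity $\operatorname{sign}\sin\theta=2\operatorname{saw}(\theta)-\operatorname{saw}(2\theta)$ shows that $(q(i-j)/3)_{ij}\in\mathcal L$.

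Take $\mathbb Z_m^3$ as the response set, and define
$$F=\tfrac19(Q_1+Q_2+Q_3),\qquad (Q_l)_{xy}=q(x_l-y_l).$$
Then $F\in\mathcal L$. Its logit is an odd function of $x-y$. It therefore equals $\sum_\chi c_\chi\operatorname{Im}\chi(x-y)$ for some nontrivial characters $\chi$ and coefficients $c_\chi>0$. Set
$$\gamma=\sum_\chi c_\chi,\qquad u_x=\big(\sqrt{c_\chi/\gamma}\,\chi(x)\big)_\chi .$$
This represents $F$ as an HRC model with zero rewards and unit-norm, zero-mean embeddings.

**Step 2: A necessary condition.** For a square matrix, let $\nu$ be the sum of its singular values divided by its order. This is a norm, and it is multiplicative under Kronecker products.

Repeated bisection writes a strict ranking as a sum of $\lceil\log_2n\rceil$ block-diagonal matrices. A block comparing groups of sizes $n_1$ and $n_2$ has singular values summing to $2\sqrt{n_1n_2}\le n_1+n_2$. Thus every skew-symmetric $G$ satisfies
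$$\nu(G)\le\lceil\log_2n\rceil\,\|G\|_{\mathcal L}. \tag{9}$$

**Step 3: Rescaling creates a cubic term.** The rescaled model has margins $g(F)$, where $g(v)=\tanh(\kappa\operatorname{artanh}v)$. We have
$$g''=\frac{2g'\,(v-\kappa g)}{1-v^2}.$$
For $\kappa\notin\{-1,0,1\}$ this has a constant nonzero sign on $(0,1)$. Since $g(0)=0$, it follows that
$$c:=\tfrac14\big(g(1/3)-3g(1/9)\big)\ne0 .$$

On $\{-1,0,1\}^3$, the function $g((q_1+q_2+q_3)/9)$ equals an odd polynomial of degree at most two in each variable. Its coefficients do not depend on $m$. Restricting to $\{\pm1\}^3$ shows that the coefficient of $q_1q_2q_3$ is $c$. Every other monomial has exactly one variable of odd degree.

Let $\Lambda$ be the value of $\nu$ on the $m\times m$ circulant matrix $(q(i-j))_{ij}$. Its eigenvalue at each odd frequency $j<m$ has modulus $\cot(\pi j/(2m))$, so $\Lambda=\Omega(\log m)$. Its entrywise square is the all-ones matrix minus the identity, and so has $\nu\le2$.

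Each monomial in $Q_1,Q_2,Q_3$ is a Kronecker product of three $m\times m$ matrices. Therefore
$$\nu(g(F))\ge|c|\Lambda^3-O(\Lambda)=\Omega(\log^3m).$$
Together with (9), this gives $\|g(F)\|_{\mathcal L}=\Omega(\log^2n)$. ∎
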